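# Global Cardinality Constraints with Several Cost Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Régin showed how to achieve arc consistency for a global cardinality constraint (gcc) with one bound on a sum of costs, and left open the case of a lower and an upper bound together. With two bounds, consistency is NP-complete. We prove two positive results for integer costs of any sign, written in binary. First, consider a gcc with $k+1$ cost bounds. For fixed $k$ and $\varepsilon>0$, a randomized polynomial algorithm finds, whenever the constraint is consistent, an assignment that satisfies the gcc and one chosen bound exactly. It exceeds each other bound by at most $\varepsilon$ times the distance from that bound to the minimum of its cost. For the assignment problem with a fixed number of nonnegative budgets, this gives a cost no greater than the optimum, with each budget exceeded by a factor at most $1+\varepsilon$. Second, when a single cost must lie in $[L,H]$, we achieve exact arc consistency in deterministic polynomial time, provided that $H-L+1$ is at least a fixed fraction of the distance from the minimum cost to $H$.

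**Keywords:** Global cardinality constraint, arc consistency, minimum cost flow, multiobjective assignment, approximation scheme

## 1. Introduction

A global cardinality constraint (gcc) bounds the number of variables that may take each value. Régin [16] attached a cost to each assignment of a value to a variable, and bounded the total cost from above. He showed that a minimum cost flow and some shortest paths then identify all the inconsistent values.

Models often have more than one such bound. A roster may have a wage bill that must not be exceeded, together with targets for travel time and for staff preferences. Filtering these bounds separately is not enough. For instance, take three variables with domain $\{0,1\}$, let one cost count the zeros and another count the ones, and bound both by 1. Each bound is arc consistent, but their conjunction has no solution. Régin [16, Section 6.3] met this difficulty with a lower and an upper bound on the same cost, and reported that he knew no general algorithm for it.

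Two bounds already encode Subset Sum, so something has to be relaxed. Papadimitriou and Yannakakis [14] relax *all* the bounds by a factor $1+\varepsilon$. They round the costs and apply the randomized exact matching algorithm of [13]. (A recent preprint [3] gives a deterministic algorithm for bipartite exact matching.) Rounding cannot protect a hard bound such as the wage bill, because it does not distinguish an assignment that meets the bound from one that misses it by one unit.

The strongest guarantee that can be hoped for in general keeps one bound exact and relaxes the others. It is known for paths and for spanning trees [7, 9, 15]. For matchings, the scheme of [2] respects a budget by dropping edges, which is not possible when every variable must receive a value. For disjoint paths with two costs, Guo et al. [8] obtain the factors $(1+\varepsilon,2+\varepsilon)$. For a perfect matching with a prescribed number $t$ of red edges, Dürr, El Maalouly and Wulf [4] find one with between $t/3$ and $t$ red edges. With binary weights, the $i$-th smallest weight of a perfect matching can be found in time $n^{O(i)}$ [6].

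In this paper we obtain the guarantee with one exact bound for the gcc, and hence for the assignment problem. The algorithm is randomized, and is polynomial for a fixed number of bounds and a fixed tolerance (Theorem 1). We also answer Régin's question, exactly and deterministically, for intervals of any fixed relative width (Theorem 2). The exponents are large, so these are results on complexity rather than practical propagators.

Both algorithms look for an improving cycle that brings in little new cost. Such cycles are used in [5, 8], and the idea of making a guess when none exists comes from [4]. Our contribution is a dichotomy for that case. Either we can list cuts, one of which splits the cost of an unknown solution into two substantial parts, or we can list subproblems, in one of which that solution is so close to optimal that rounding makes progress. The first case can occur only a bounded number of times along the branch that contains the solution. The proofs also borrow region growing [11] and balls with geometric random radii [1, 12].

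Section 2 defines the constraints, and Section 3 proves the results on flows. Sections 4 and 5 deal with consistency and arc consistency. We end with consequences and limits.

## 2. CSP

Let $X$ be a set of variables with finite domains $D(x)$. A **tuple** $\tau$ gives each $x\in X$ a value $\tau[x]\in D(x)$. A constraint on $X$ is **consistent** if some tuple satisfies it. A value $a\in D(x)$ is **consistent with** the constraint if some satisfying tuple has $\tau[x]=a$. To achieve **arc consistency** is to remove exactly the values that are not consistent.

A **gcc** requires each value $a$ to occur between $l_a$ and $u_a$ times. A **cost function** $c$ gives an integer $c(x,a)$ to each value of each variable, and $c(\tau)=\sum_x c(x,\tau[x])$. We assume that the gcc is consistent, and write $c^{\min}$ and $c^{\max}$ for the extreme costs of its solutions. Both are computed by minimum cost flows.

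### 2.1. Global cardinality constraints with several bounds

**Definition 1** *A **multicost gcc** is the conjunction of a gcc and of inequalities $c_j(\tau)\le H_j$ for $j=0,\dots,k$, where $k\ge1$ and the $H_j$ are integers. The **slack** of bound $j$ is $s_j=H_j-c_j^{\min}$. An **$\varepsilon$-solution** is a solution $\tau$ of the gcc such that*
$$c_0(\tau)\le H_0\qquad\text{and}\qquad c_j(\tau)\le H_j+\varepsilon s_j\quad(1\le j\le k).$$

If $c_j$ is nonnegative, then $H_j+\varepsilon s_j\le(1+\varepsilon)H_j$. A lower bound is expressed by changing signs.

**Definition 2** *A **two-sided costgcc** is the conjunction of a gcc and of $L\le c(\tau)\le H$, for integers $L\le H$. Its **narrowness** is*
$$r=1+\frac{\min(H-c^{\min},\;c^{\max}-L)}{H-L+1}.$$

For instance, if the costs are nonnegative and $H\ge(1+\varepsilon)L>0$, then $r\le 2+1/\varepsilon$.

We assume that $s_j\ge0$, $c^{\min}\le H$ and $L\le c^{\max}$, since otherwise the constraint is inconsistent.

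## 3. Flows

### 3.1. Preliminaries

A **network** is a digraph with $m\ge2$ arcs and an integer supply $b(v)$ at each vertex. Parallel arcs are allowed. There are no loops or isolated vertices, so there are at most $2m$ vertices. A **flow** gives each arc $e$ a value $f_e\in\{0,1\}$ so that outflow minus inflow equals $b(v)$ at each $v$. All time bounds omit a factor polynomial in the bit size of the input.

We use the value network of [16] in the following form. There is an arc $(a,x)$ with the costs of $(x,a)$ for each $a\in D(x)$. After lowering $u_a$, if necessary, to the number of domains containing $a$, we add $u_a-l_a$ arcs of cost zero from a source to $a$. The supplies are $l_a$ at $a$, $-1$ at each variable, and $|X|-\sum_a l_a$ at the source. Each flow gives a solution of the gcc with the same costs, and conversely. Here $m$ is at most twice the sum of the domain sizes.

A **restriction** fixes the values of some arcs. The other arcs are **free**. Let $f$ be a flow of a restriction. The **residual graph** $R(f)$ contains each free arc $e$, with cost $c_e$ if $f_e=0$, and reversed with cost $-c_e$ if $f_e=1$.

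A set $g$ of residual arcs is **Eulerian** if it is an arc-disjoint union of simple directed cycles. Changing the values of its arcs gives a flow $f\oplus g$ of cost $c(f)+c(g)$. Every flow of the restriction has this form.

A **penalty** is a function $p(e,i)\ge0$, where $e$ is an arc and $i\in\{0,1\}$. We write $p(f)=\sum_e p(e,f_e)$.

**Property 1** *For an integer cost $c$ and a restriction that has a flow, we can compute an integer penalty $p$ such that $p(f)=c(f)-\min c$ for all its flows, the minimum being taken over the restriction.*

**proof:** Take a minimum cost flow $f^o$ and integer potentials that make the reduced costs in $R(f^o)$ nonnegative. For a free arc $e$, let $p(e,1-f^o_e)$ be its reduced cost in $R(f^o)$. Set all other values to zero. Potentials cancel on Eulerian sets. ⊙

### 3.2. Relaxing all the bounds

The following property is due to Papadimitriou and Yannakakis [14]. We recall the argument in our notation.

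**Property 2** *Consider a restriction, at most $k+1$ penalties $p_j$, bounds $B_j\ge0$, and $0<\delta<1$. Suppose that some flow has $p_j\le B_j$ for all $j$. Then, in time $(m/\delta)^{O(k)}$ and with probability at least $1/2$, we can find a flow with $p_j\le(1+\delta)B_j$ for all $j$.*

**proof:** Build a bipartite graph with one node per arc on one side, and $b(v)+\mathrm{indegree}(v)$ copies of each vertex $v$ on the other. Matching $e$ to a copy of its tail means $f_e=1$, and matching it to a copy of its head means $f_e=0$. Perfect matchings then represent exactly the flows. Delete the choices that contradict the restriction or have $p_j(e,i)>B_j$ for some $j$.

For each $j$ with $B_j>0$, replace $p_j(e,i)$ by $\lfloor m\,p_j(e,i)/(\delta B_j)\rfloor$. The assumed flow has all its rounded sums at most $m/\delta$, and every flow with this property is an acceptable answer. Write the rounded values as the digits of a single weight, in a base greater than $m^2/\delta$, and try each admissible total. By [13], a perfect matching of a prescribed weight can be found, if one exists, in randomized time polynomial in the size of the graph and in the largest weight. ⊙

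### 3.3. Short walks

In the rest of Section 3, $R$ is a residual graph, $\theta=4m$, and $q$ is a positive integer. Each arc has a rational **weight** $\omega$ of any sign and an integer **length** $\ell$ with $0\le\ell\le\theta$. Walks may repeat arcs and may be empty. A walk is **short** if its length is at most $499\theta$, and **negative** if its weight is negative.

Dynamic programming on the endpoints, the number of arcs and the length finds a short negative cycle in polynomial time, if one exists. **We assume until the end of Section 3 that there is none.** Then no short closed walk is negative. The same dynamic program gives the least weight of a walk between two vertices under any length bound up to $499\theta$.

**Definition 3** *Let $U$ be a nonempty set of vertices. Form a digraph on $U$, loops included, with an arc $(u,u')$ whenever $R$ has a walk from $u$ to $u'$ of length at most $26\theta$. The weight of this arc is the least weight of such a walk. We denote by $\lambda(U)$ the opposite of the minimum mean weight of a cycle of this digraph, and we set $\lambda(\emptyset)=0$.*

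Loops have weight zero, so $\lambda(U)\ge0$ and $\lambda(\{v\})=0$. In polynomial time we can compute $\lambda(U)$ [10], and potentials $\pi$ on $U$ such that
$$\bar\omega(P):=\pi(u)+\omega(P)-\pi(u')\ \ge\ -\lambda(U)\tag{1}$$
for every walk $P$ of length at most $26\theta$ from $u\in U$ to $u'\in U$.

**Definition 4** *Take a nonempty set $U$, a scale $\mu>0$ with $\mu\ge\lambda(U)$, and nonnegative offsets $\alpha,\beta$ on $U$. Put $\omega_\mu=\omega+\mu\ell/\theta$ and*
$$\varphi(v)=\min\{\alpha(u)+\pi(u)+\omega_\mu(P)\},\qquad \psi(v)=\min\{\omega_\mu(P')-\pi(u')+\beta(u')\}.$$
*Here $P$ goes from some $u\in U$ to $v$, $P'$ goes from $v$ to some $u'\in U$, and each has length at most $13\theta$. An empty minimum is $+\infty$. The **level function** is $h=\varphi+\psi$. The **ball** of radius $\rho$ is $\{v:h(v)\le\rho\}$. A vertex $v$ is **active** if $h(v)\le8\mu$.*

A level function is computable in polynomial time and has $O(m)$ distinct balls. If $P$ and $P'$ attain the two minima, then (1) applied to $PP'$ gives
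$$h(v)\ \ge\ \alpha(u)+\beta(u')-\lambda(U)+\mu\,\frac{\ell(P)+\ell(P')}{\theta}.\tag{2}$$

For an arc $a=(v,v')$ with active ends, put $\hat\omega(a)=\varphi(v)+\omega_\mu(a)-\varphi(v')$.

**Lemma 1** *Every arc with active ends has $\hat\omega\ge0$. Moreover, let $Z$ be a cycle that has an active vertex, and whose active vertices cut it into pieces of length at most $4\theta$. Then:*

*(i) $\omega_\mu(Z)\ge0$, and every arc $a$ of $Z$ with active ends has $\hat\omega(a)\le\omega_\mu(Z)$;*

*(ii) the integral over $\rho\le8\mu$ of the number of arcs of $Z$ leaving the ball of radius $\rho$ is at most $\omega_\mu(Z)$;*

*(iii) if $\ell(Z)\le4\theta$, then any two values of $h$ on $Z$ differ by at most $\omega_\mu(Z)$.*

**proof:** By (2), the optimal walks of an active vertex have length at most $9\theta$. They can therefore be extended by any walk of length at most $4\theta$. For such a walk $Q$ from $v$ to $v'$ we get
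$$\varphi(v')\le\varphi(v)+\omega_\mu(Q)\ \text{ if $v$ is active},\qquad \psi(v)\le\omega_\mu(Q)+\psi(v')\ \text{ if $v'$ is active}.\tag{3}$$
This proves the first assertion.

For a piece $Q$ of $Z$ from $v$ to $v'$, put
$$A_Q=\varphi(v)+\omega_\mu(Q)-\varphi(v'),\qquad A'_Q=\omega_\mu(Q)+\psi(v')-\psi(v).$$
These numbers are nonnegative by (3), and each of the two families sums to $\omega_\mu(Z)$. An arc with active ends is a piece, so (i) follows.

For a vertex $z$ on $Q$, apply (3) to the parts of $Q$ before and after $z$. This gives $h(z)\le h(v)+A'_Q$. An arc leaving a ball of radius $\rho\le8\mu$ has an active tail, so it is the first arc of a piece $Q$, and $h(v)\le\rho<h(v)+A'_Q$. Summing over the pieces proves (ii).

For (iii), let $v$ minimize $h$ on $Z$. It is active. The same calculation with $Q=Z$, read from $v$ to $v$, gives $h(z)\le h(v)+\omega_\mu(Z)$. ⊙

Note that (ii) also holds for a short cycle with no active vertex, since the integral is then zero.

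### 3.4. Splitting an Eulerian set

Let $g$ be an Eulerian set with $\ell(g)\le q\theta$, and fix a decomposition of $g$ into cycles. Such a cycle is **large** if its length is at least $2\theta$, and **small** otherwise. An arc is **inside** a vertex set $S$ if both its ends are in $S$. It **crosses** $S$ if exactly one end is.

**Definition 5** *A **marking** of $g$ chooses marks on each large cycle that cut it into **segments** with lengths in $[\theta,4\theta)$. We denote by $\lambda(g)$ the least value of $\lambda(U)$, where $U$ is the set of marked vertices of a marking.*

A marking has at most $q$ segments, so $|U|\le q$.

**Lemma 2** *If the arcs of $g$ that are not inside $S$ have total length less than $2\theta$, then $g$ has a marking with $U\subseteq S$. In particular, markings exist.*

**proof:** Every large cycle meets $S$. Two consecutive vertices of $S$ on it are joined either by a single arc or by arcs that are not inside $S$, hence by a path of length less than $2\theta$. Mark one vertex of $S$ on the cycle. Then repeatedly mark the first vertex of $S$ at length at least $\theta$ from the previous mark. The segments obtained have lengths in $[\theta,3\theta)$. Merge the remainder, whose length is less than $\theta$, with the last segment. ⊙

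Small cycles are not negative, and potentials cancel around large cycles. So every marking satisfies
$$-q\lambda(U)\ \le\sum_{\text{segments }P}\bar\omega(P)\ \le\ \omega(g).\tag{4}$$
In particular, $\omega(g)<0$ implies $\lambda(g)>0$.

**Proposition 1** *In time $m^{O(q)}$, and without knowing $g$, we can list a family $\mathcal S$ of vertex sets with the following property. If $g$ lies in one connected component of $R$ and $\lambda(g)>\max(0,2\omega(g))$, then some $S\in\mathcal S$, contained in that component, satisfies:*

*(i) at most $2q$ arcs of $g$ cross $S$;*

*(ii) the arcs of $g$ inside $S$ have total length at least $\theta$;*

*(iii) the other arcs of $g$ have total length at least $\theta$.*

Connected components are taken without regard to orientation.

**proof:** For each $U$ with $|U|\le q$ and $\lambda=\lambda(U)>0$, and each $o\in U$, define two level functions with scale $\mu=\lambda$:

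- for $h^+$, take $\beta=0$, $\alpha(o)=0$, and $\alpha=8\lambda$ elsewhere;
- for $h^-$, take $\alpha=0$, $\beta(o)=0$, and $\beta=8\lambda$ elsewhere.

Let $\mathcal S$ consist of all their balls.

Now take a marking of $g$ with $\lambda(U)=\lambda(g)=\lambda$. For each mark, add the values of $\bar\omega$ on the segments before and after it. By (4), these sums total at most $2\omega(g)<\lambda$. So one of them, at a vertex $o$, is less than $\lambda$. By (1), each of the two segments at this mark has $\bar\omega<2\lambda$. We use the functions $h^\pm$ given by $U$ and $o$.

*Two candidates.* The empty walks show that every vertex of $U$ is active for $h^+$ and for $h^-$. Hence Lemma 1(ii) holds for every cycle of $g$. Since $\omega_\lambda(g)<(q+1)\lambda$, there is a radius in $[6\lambda,7\lambda)$ for which at most $q$ arcs of $g$ leave the ball $S^+$ of $h^+$. As many arcs of $g$ enter this ball as leave it, so $S^+$ satisfies (i). We choose a ball $S^-$ of $h^-$ in the same way. Both lie in the component of $U$.

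On the segment that starts at the chosen mark, $h^+<2\lambda+4\lambda$. On the segment that ends there, $h^-<6\lambda$ likewise. So both balls satisfy (ii).

Suppose that neither satisfies (iii). Then Lemma 2 gives a marking with vertex set $U'\subseteq S^+\cap S^-$. We show that $\lambda(U')<\lambda$, which contradicts the choice of $U$.

*Round trips through $o$.* Let $v\in U'$. Let $P_1$ and $P_2$ be the optimal walks into and out of $v$ for $h^+$, and let $P_3$ and $P_4$ be those for $h^-$. Since $h^\pm(v)<7\lambda$, inequality (2) shows that $P_1$ starts at $o$, that $P_4$ ends at $o$, and that both have length less than $8\theta$. Applying (1) to $P_3P_2$ gives
$$14\lambda>h^+(v)+h^-(v)\ge\omega(P_1)+\omega(P_4)+\bar\omega(P_3P_2)\ge\omega(P_1)+\omega(P_4)-\lambda.$$
Thus each $v\in U'$ has a walk from $o$ and a walk to $o$, each of length less than $8\theta$, of total weight less than $15\lambda$.

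*The contradiction.* Take a minimum mean cycle for $U'$. It consists of some number $t$ of walks, each of length at most $26\theta$, with total weight $-t\lambda(U')$. Go around it 15 times, and cut the result into $t$ blocks of 15 walks. Close each block using the walk from $o$ to its first vertex and the walk from its last vertex to $o$.

Each closed walk obtained has length at most $(15\cdot26+16)\theta=406\theta$, so it is not negative. Each block ends where the next one starts, so summing their weights gives
$$0<-15t\lambda(U')+15t\lambda.$$
Hence $\lambda(U')<\lambda$. ⊙

### 3.5. Making an Eulerian set nearly optimal

We now consider the case where $\lambda(g)$ is small. The graph may still contain cycles that are not short and whose weight is exponentially more negative than $\omega(g)$. The next proposition gets rid of them while keeping $g$.

**Proposition 2** *Given $\nu>0$, in randomized time $m^{O(q)}$ and without knowing $g$, we can list partitions of the vertices with the following property. If $\omega(g)\le\nu$ and $\lambda(g)\le\nu$, then with probability at least $1/2$ one of the partitions satisfies:*

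*(i) at most $2(q+1)^2$ arcs of $g$ join different classes;*

*(ii) every Eulerian set $g'$ with the same arcs between different classes as $g$ has*
$$\omega(g')\ge\omega(g)-m\theta(q+1)(q+2)\nu.$$

**proof:** Put $\Lambda=(q+1)\nu$ and $\mu=\Lambda\theta$, so that $\omega_\mu=\omega+\Lambda\ell$. Let $h_U$ be the level function of $U$ with scale $\mu$ and zero offsets, and write $h_v$ for $h_{\{v\}}$.

A partition is built from a sequence of balls. Each ball forms a class from those of its vertices that have no class yet. There are three stages.

1. Take a ball of $h_U$, for a set $U$ with $|U|\le q$ and $\lambda(U)\le\nu$. Skip this stage if $U$ is empty.
2. Take at most $q$ balls of functions $h_v$.
3. For each vertex $v$ in turn, run through $i=0,1,\dots,2\theta-1$, stopping at each step with probability $\sigma=\lceil\ln 4m\rceil/\theta\le1/2$. Set $i=2\theta$ if no stop occurs. Take the ball $\{h_v\le i\Lambda\}$.

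Since $h_v(v)\le0$, every vertex receives a class. We try all $m^{O(q)}$ choices for stages 1 and 2. It suffices to show that, for one of these choices, stage 3 succeeds with probability $m^{-O(q)}$, because stage 3 can be repeated $m^{O(q)}$ times.

*Estimates.* Take a marking of $g$ with $\lambda(U)\le\nu$. By (1) and (4), each segment has $\bar\omega\le q\nu\le\Lambda$, and the small cycles have total weight at most $\nu+q\nu=\Lambda$. Define the **size** of a small cycle $Z$ as $\ell(Z)+1$. Then
$$\mathrm{size}(Z)\le2\theta,\qquad 0\le\omega_\mu(Z)\le\Lambda\,\mathrm{size}(Z).$$
The sizes sum to at most $q\theta+m\le(q+1)\theta$. Also $\omega_\mu(g)\le(q+1)\mu$. Call a cycle **finished** once all its vertices have a class.

*Stage 1.* Every vertex of a large cycle has $h_U\le\Lambda+\Lambda(4\theta-1)=4\mu$. By Lemma 1(ii), some radius in $[4\mu,5\mu)$ gives a ball crossed by at most $2(q+1)$ arcs of $g$. We take this ball. It contains all the large cycles.

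*Stage 2.* Suppose that, for some $v$, the unfinished cycles meeting $\{h_v\le2\mu\}$ have total size greater than $\theta$. By Lemma 1(iii), these cycles lie in $\{h_v\le4\mu\}$. By Lemma 1(ii), some radius in $[4\mu,5\mu)$ gives a ball crossed by at most $2(q+1)$ arcs of small cycles. We take this ball, which finishes all these cycles. This can happen at most $q$ times. Afterwards, for every $v$, the unfinished cycles meeting $\{h_v\le2\mu\}$ have total size at most $\theta$.

*Stage 3.* While $v$ is being treated, call step $i$ **bad** if some cycle of $g$ has two vertices $z,z'$ without a class such that $h_v(z)\le i\Lambda<h_v(z')$. By Lemma 1(iii), a cycle $Z$ makes at most $\mathrm{size}(Z)$ steps bad for $v$. So at least $\theta$ of the $2\theta$ steps for $v$ are not bad.

If we stop at a step that is not bad, then every cycle that made an earlier step bad for $v$ becomes finished. Hence, as long as all stops occur at such steps, at most $(q+1)\theta$ bad steps are met in the whole stage.

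For the analysis, draw the coins of all bad steps from one sequence, and the coins of the other steps for $v$ from a separate sequence for each $v$. This does not change the distribution of the process. Consider the event that the first $(q+1)\theta$ coins of the first sequence all say "continue", and that each other sequence says "stop" within its first $\theta$ coins. Its probability is at least
$$(1-\sigma)^{(q+1)\theta}\,\bigl(1-2m(1-\sigma)^\theta\bigr)\ \ge\ \tfrac12\,e^{-2(q+1)\lceil\ln4m\rceil}=m^{-O(q)}.$$
On this event, every ball of stage 3 stops at a step that is not bad.

Now take an arc of $g$ between two classes, and consider the ball that formed the earlier class. The arc crosses this ball, and both its ends had no class just before. So the ball comes from stage 1 or 2. These stages use at most $q+1$ balls, which proves (i).

*Proof of (ii).* Give each vertex the value of the function $\varphi$ belonging to the ball that formed its class, and use these values to define $\hat\omega$ on all arcs. All the radii are less than $8\mu$. So, by Lemma 1, $\hat\omega\ge0$ on every arc within a class.

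An arc of $g$ within a class belongs either to a small cycle, or to a large cycle in the first class. In both cases Lemma 1(i) applies to its cycle $Z$. All cycles of $g$ have nonnegative $\omega_\mu$, so this arc has $\hat\omega\le\omega_\mu(Z)\le\omega_\mu(g)\le(q+1)\mu$.

Potentials cancel on $g$ and on $g'$, and the two sets have the same arcs between classes. Hence $\omega_\mu(g')\ge\omega_\mu(g)-m(q+1)\mu$. Finally $\omega(g')\ge\omega_\mu(g')-m\mu$ and $\omega_\mu(g)\ge\omega(g)$, which gives (ii). ⊙

## 4. Consistency

### 4.1. The search tree

Both algorithms use the same search tree. Its parameters are a penalty $p$, a bound $B$ and a step $\eta>0$. It is analysed with respect to an unknown solution $f^*$ such that $p(f^*)\le B$. Put
$$\ell(e,i)=\lfloor500\,\theta\,p(e,i)/\eta\rfloor,\qquad q=\max(1,\lceil500B/\eta\rceil).$$
Then $\ell(f^*)\le q\theta$. In $R(f)$, the arc arising from $e$ has length $\ell(e,1-f_e)$.

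**Property 3** *If $Z$ is a short cycle of $R(f)$, then $\sum_{e\in Z}p(e,1-f_e)<\eta$.*

**proof:** The sum is at most $(499\theta+m)\,\eta/(500\theta)$. ⊙

The nodes of the tree are restrictions. Call a pair $(e,i)$ **heavy** if $\ell(e,i)>\theta$. The flow $f^*$ uses at most $q$ heavy pairs. For each set of at most $q$ heavy pairs, we create a **root** that imposes these pairs and forbids all other heavy pairs. Contradictory roots are discarded. One root contains $f^*$, and below any root all residual arcs have length at most $\theta$.

Suppose that at some node we hold a flow $f$ and weights $\omega$ for which $R(f)$ has no short negative cycle. To **branch** is to create a child for each set $S\in\mathcal S$ of Proposition 1 and each set $Y$ of at most $2q$ free arcs crossing $S$. The child fixes every free arc $e$ crossing $S$, to $1-f_e$ if $e\in Y$ and to $f_e$ otherwise. Nodes at depth $q$ do not branch. The tree therefore has $m^{O(q^2)}$ nodes.

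For a node containing $f^*$, consider the connected components $K$ of the graph of its free arcs, and put
$$M(K)=\sum_{e\in K}\ell(e,f^*_e),\qquad \Phi=\sum_K\max(0,M(K)-\theta).$$
We always have $0\le\Phi\le q\theta$.

**Lemma 3** *Consider a node containing $f^*=f\oplus g$, where $R(f)$ has no short negative cycle. Then at least one of the following holds:*

*(a) one of the restrictions defined by branching contains $f^*$ and has a value of $\Phi$ smaller by at least $\theta$;*

*(b) $0\le\lambda(g)\le2\omega(g)$.*

**proof:** Each arc of $g$ has length $\ell(e,f^*_e)$, so $\ell(g)\le q\theta$. Let $g_K$ be the part of $g$ in component $K$.

Suppose that $\lambda(g_K)>\max(0,2\omega(g_K))$ for some $K$. Take the set $S$ given by Proposition 1 for $g_K$, and let $Y$ be the arcs of $g$ crossing it. The corresponding restriction contains $f^*$.

Let $M_1$ be the contribution to $M(K)$ of the arcs inside $S$. By (ii) and (iii) of Proposition 1, $M_1\ge\theta$ and $M(K)-M_1\ge\theta$. No free arc crosses $S$ any longer, and $x\mapsto\max(0,x-\theta)$ is nondecreasing and superadditive for $x\ge0$. So the components that replace $K$ contribute at most
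$$(M_1-\theta)+(M(K)-M_1-\theta)=M(K)-2\theta.$$
Since $K$ contributed $M(K)-\theta$, (a) holds.

Suppose now that there is no such $K$. By (4), every $\omega(g_K)$ is nonnegative, and so $\lambda(g_K)\le2\omega(g_K)\le2\omega(g)$. Walks stay within components, so $\lambda(g)=\max_K\lambda(g_K)$. This gives (b). ⊙

If we follow the children given by (a) from the root containing $f^*$, then $\Phi=0$ at depth $q$, and (a) cannot hold there. The limit on the depth therefore loses nothing.

### 4.2. Several costs

**Theorem 1** *Let $C$ be a multicost gcc with $k+1$ bounds, and let $0<\varepsilon<1$. There is a randomized algorithm, running in time $m^{O(k^2/\varepsilon^2)}$, that returns either an $\varepsilon$-solution or "fail". If $C$ is consistent, it returns an $\varepsilon$-solution with probability at least $1/2$.*

**proof:** For $j\ge1$, let $p_j$ be the penalty given by Property 1 for $c_j$ in the whole network. Bound $j$ then reads $p_j\le s_j$. If $s_j=0$, replace it by $1/2$. This changes neither the bound nor its relaxation, because $p_j$ is integral and $\varepsilon<1$.

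We use the search tree with
$$p=\sum_{j\ge1}p_j/s_j,\qquad B=k,\qquad \eta=\varepsilon/2,$$
so that $q=O(k/\varepsilon)$. Call a flow **admissible** if $p_j\le(1+\varepsilon/2)s_j$ for all $j\ge1$. Each node runs Algorithm 1.

```
NODE
  find an admissible flow f by Property 2; if none is found, leave the node
  while c0(f) > H0 do
     Δ ← c0(f) − H0
     give each arc a of R(f) the weight ω(a) = c0(a) + Δ
     if R(f) has a short negative cycle Z then output f ⊕ Z and stop
     if IMPROVE finds an admissible f' with c0(f') − H0 ≤ Δ/2 then f ← f'
     else branch and leave the node
  output f and stop
```

*Algorithm 1.* Treatment of a node for a multicost gcc.

Procedure IMPROVE is as follows. Put $\nu=2m\Delta$ and $\Gamma=2m^2\theta(q+1)(q+2)+m$. List the partitions of Proposition 2. For each partition, and each set $Y$ of at most $2(q+1)^2$ free arcs between different classes, form a temporary restriction. It fixes every free arc between different classes, to $1-f_e$ on $Y$ and to $f_e$ elsewhere.

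If this restriction has a flow, let $z$ be its minimum cost for $c_0$, and let $p_0=c_0-z$ be the penalty of Property 1. If $z\le H_0$, apply Property 2 with
$$B_0=\min(H_0-z,\ \Gamma\Delta),\qquad B_j=s_j\ \ (j\ge1),\qquad \delta=\min\bigl(\varepsilon/2,\ 1/(2\Gamma)\bigr).$$
Any flow $f'$ obtained is admissible, and $c_0(f')\le z+B_0+\delta\Gamma\Delta\le H_0+\Delta/2$.

*Every output is an $\varepsilon$-solution.* This is clear for the last line. If $Z$ is a short negative cycle, then $c_0(Z)<-\Delta$, so $c_0(f\oplus Z)<H_0$. By Property 3, $Z$ increases each $p_j$ by at most $\varepsilon s_j/2$. Hence $p_j(f\oplus Z)\le(1+\varepsilon)s_j$.

*Some output is produced.* Let $f^*$ be a solution of $C$, and consider a node containing it. Assume for the moment that the randomized steps succeed whenever their hypotheses hold. The first line then finds a flow.

Suppose that $R(f)$ has no short negative cycle, and write $f^*=f\oplus g$. We have $c_0(g)<0$, so $\omega(g)\le m\Delta$. If case (b) of Lemma 3 holds, then $\omega(g)\le\nu$ and $\lambda(g)\le\nu$, and Proposition 2 applies. So one of the temporary restrictions contains $f^*$, and each of its flows $f\oplus g'$ satisfies
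$$c_0(g')\ \ge\ \omega(g')-m\Delta\ \ge\ \omega(g)-m\theta(q+1)(q+2)\nu-m\Delta\ \ge\ c_0(g)-\Gamma\Delta.$$
In this restriction $f^*$ meets all the bounds $B_j$, including $B_0$. Thus IMPROVE succeeds.

Consequently, if IMPROVE fails, case (a) holds and we follow the child that it provides. This can happen at most $q$ times, so some node on this branch produces an output.

*Time and probability.* The positive integer $\Delta$ is at least halved in each iteration, so a node makes polynomially many iterations. One call to IMPROVE takes time $m^{O(q^2)}(m/\delta)^{O(k)}=m^{O(q^2)}$, and the tree has $m^{O(q^2)}$ nodes. The argument above needs only polynomially many randomized steps to succeed at each of at most $q+1$ nodes. Repeating each step polynomially many times makes the total probability of error at most $1/2$. ⊙

### 4.3. A lower and an upper bound on one cost

For a single cost we need neither relaxation nor randomness.

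**Theorem 2** *The consistency of a two-sided costgcc of narrowness $r$ can be decided deterministically in time $m^{O(r^2)}$. A solution is returned if one exists.*

**proof:** After replacing $(c,L,H)$ by $(-c,-H,-L)$ if necessary, we may assume that $H-c^{\min}\le c^{\max}-L$. We use the search tree with the penalty $p=c-c^{\min}$ of Property 1, with $B=H-c^{\min}$ and $\eta=H-L+1$. Then $q=O(r)$.

At each node, compute a minimum cost flow $f$. Leave the node if there is no flow or if $c(f)>H$. While $c(f)<L$, put $\Delta=L-c(f)$, and give each residual arc $a$ the weight
$$\omega(a)=-c(a)+\frac{\Delta}{2m}.$$
If there is a short negative cycle $Z$, replace $f$ by $f\oplus Z$. Otherwise, branch and leave the node. When $c(f)\ge L$, output $f$.

By Property 3, each replacement raises the cost by less than $H-L+1$. The cost was at most $L-1$, so it remains at most $H$. Every output is therefore a solution. Each replacement also raises the cost by more than $\Delta/(2m)$, so a node makes polynomially many replacements.

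Let $f^*$ be a solution. A node containing $f^*$ passes the initial test. If it finds no short negative cycle, write $f^*=f\oplus g$. Then $\omega(g)\le-\Delta+\Delta/2<0$, so case (b) of Lemma 3 is impossible and case (a) holds. This can happen at most $q$ times, so a solution is output. ⊙

## 5. Arc consistency

To test a value $(x,a)$, we reduce $D(x)$ to $\{a\}$ and run the algorithms of Section 4. This cannot decrease a minimum cost or increase a maximum cost. Hence it increases neither the slacks nor the narrowness. We keep exactly the values that occur in a returned tuple.

**Corollary 1** *Arc consistency for a two-sided costgcc of narrowness $r$ can be achieved deterministically in time $m^{O(r^2)}$. In particular, for fixed $\varepsilon>0$, it can be achieved in polynomial time when the costs are nonnegative and $H\ge(1+\varepsilon)L>0$.*

For several costs we obtain a form of the approximated consistency of Sellmann [17]. We repeat each test $t+\lceil\log_2m\rceil$ times.

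**Corollary 2** *For a multicost gcc with $k+1$ bounds, $0<\varepsilon<1$ and an integer $t\ge1$, there is a filtering algorithm running in time $t\,m^{O(k^2/\varepsilon^2)}$ such that:*

- *with probability at least $1-2^{-t}$, no consistent value is removed;*
- *every remaining value belongs to an $\varepsilon$-solution of the original constraint that uses only remaining values.*

## 6. Discussion

### 6.1. Optimization under several budgets

The proofs use only the network model of Section 3.1. They therefore apply to bipartite perfect matchings, to any number of arc-disjoint paths from a source to a sink with nonnegative costs, and to flows whose capacities are written in unary.

**Corollary 3** *Fix $k$ and $0<\varepsilon<1$. Consider the minimization of an arbitrary integer cost $c_0$ over the flows of a network, subject to $c_j\le H_j$ for $k$ nonnegative integer costs $c_j$. If this problem is feasible, a randomized polynomial algorithm finds, with probability at least $1/2$, a flow whose cost $c_0$ is at most the optimum and which has $c_j\le(1+\varepsilon)H_j$ for $1\le j\le k$.*

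**proof:** Amplify the success probability in Theorem 1. By binary search, find an integer $H_0$ for which the algorithm returns a flow, while it fails for $H_0-1$. Unless an error occurred, this failure shows that the optimum is at least $H_0$. ⊙

This is the problem called DualRestrict by Herzel et al. [9], who reduce the computation of one-exact $\varepsilon$-Pareto sets to it. For the assignment problem with a fixed number of positive costs to be minimized and a fixed $\varepsilon$, such sets can thus be computed in randomized polynomial time.

### 6.2. Limits

Take variables $x_i\in\{0,1\}$ with no effective cardinality bounds, and let $c(x_i,1)=w_i$ and $c(x_i,0)=0$. The bounds $c\le H$ and $-c\le-H$ express Subset Sum. Unless NP $\subseteq$ BPP, Theorem 1 therefore cannot keep a second bound exact. Unless P $=$ NP, Theorem 2 needs some assumption on the interval.

We do not obtain a time polynomial in $r$. Such a bound would solve minimum weight exact bipartite matching with binary weights, for which we know no polynomial algorithm, even a randomized one. Indeed, suppose that we seek a perfect matching with exactly $t$ red edges and weight at most $W$, the weights and $W$ being nonnegative. Choose an even integer $J$ such that $J/2$ exceeds both $W$ and the sum of all the weights, and add $J$ to the weight of each red edge. The required matchings are those whose new weight lies in $[tJ-J/2,\ tJ+W]$. This interval has narrowness at most $2t+2$.

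## 7. Conclusion

For a fixed number of cost bounds and a fixed tolerance, a gcc can be filtered in randomized polynomial time with one bound kept exact and the others relaxed. A lower and an upper bound on one cost can both be kept exact, deterministically, when the interval has a fixed relative width. It remains open whether the dependence on the tolerance can be made polynomial, and whether these results extend to perfect matchings in nonbipartite graphs.
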